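# BORDERED ULTRAMETRIC MATRICES AND OVERLAP DIFFERENCES IN ISING SPIN GLASSES WITH FINITELY MANY STEPS OF REPLICA SYMMETRY BREAKING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Ising mixed even $p$-spin glasses in a Gaussian random field whose Parisi solution has $R\ge1$ nondegenerate steps. The mixture is finite and has at least $2R+2$ terms, and no symmetry breaking source is added. We prove that, given the ultrametric pattern of the replicas, the differences between overlaps of the same level are jointly Gaussian on the scale $N^{-1/2}$. The convergence holds in Lebesgue measure in the coupling constants, and for all these couplings in the replicon sector. The covariance is not the usual replica propagator. To obtain it, the $(R+1)\times(R+1)$ blocks of the ultrametric Hessian have to be bordered by rows and columns describing fluctuations of Parisi's block sizes.

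PACS classification numbers: 75.10.Nr, 05.50.+q.

## 1. Introduction

Replica symmetry breaking (RSB) describes a mean field spin glass by a saddle point in a space of matrices of size zero [1]. Its predictions for the free energy and for the limiting law of the overlaps are now theorems [2-4]. The next order is governed by the Hessian at the saddle point. Temesvári, De Dominicis and Kondor [5] reduced this matrix to replicon eigenvalues and blocks of size $(R+1)\times(R+1)$, where $R$ is the number of RSB steps, and showed how to invert it. The inverse is meant to describe the fluctuations of the overlaps. We ask whether it does.

In the replica symmetric phase the answer is yes. Central limit theorems were proved at high temperature in [6,7], and recently in the whole de Almeida-Thouless region of the Sherrington-Kirkpatrick (SK) model [8]. At low temperature there are precise results for pure spherical models [9,10], which rest on random matrix methods. We know of no published central limit theorem for the overlaps of an Ising model in an RSB phase.

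There are reasons to expect a different answer there. Nieuwenhuizen [11] noticed that a one-step replica calculation reproduces the specific heat only if the breakpoint is allowed to fluctuate. Fluctuating block sizes also appear in the finite size corrections of the random energy model [12,13].

We prove that this idea gives the exact law of the overlap differences, for any finite $R$. The restrictions are the following. The Parisi solution is nondegenerate, there is a Gaussian random field, and the mixture has at least $2R+2$ terms, the field included. Outside the replicon sector the convergence is in measure in the couplings. We do not determine the shift common to all overlaps of one level in a given sample, and we say nothing about continuous RSB. Examples for every $R$ are obtained from the construction of Aronow and Lopatto [14].

The difficulty is that the cavity equations do not close. They contain the corrections of order $N^{-1/2}$ to the Ghirlanda-Guerra identities [15], one for each cluster of states. The missing equations say that all clusters of a level have the same free energy to $o(\sqrt N)$. We express this free energy through observables, by linearizing the generalized TAP functional of [16]. Its variance turns out to be a derivative, with respect to the couplings, of quantities that tend to zero. Being nonnegative, it must vanish in measure. In the preliminary estimates we borrow Panchenko's duplication argument [3] and the log-concavity of the disorder given one replica, used in [17].

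Sec. 2 contains the definitions and the theorem. Sec. 3 treats the saddle point and Sec. 4 the preliminary estimates. The linear equations are set up in Sec. 5, supplemented in Sec. 6 and solved in Sec. 7. The cavity computation is in the Appendix.

## 2. Definition of the bordered matrix

*The model.* Let $\mathcal S$ be a finite set consisting of $1$ and of even integers. With independent standard Gaussians $g$ and $\sigma\in\{\pm1\}^N$, put
$$H_s(\sigma^1,\dots,\sigma^s)=N^{-(s-1)/2}\sum g^{(s)}_{i_1\dots i_s}\sigma^1_{i_1}\cdots\sigma^s_{i_s},\qquad H(\sigma)=\sum_{s\in\mathcal S}\beta_sH_s(\sigma,\dots,\sigma).\tag{1}$$
The term $s=1$ is the random field. Let $\xi(q)=\sum\beta_s^2q^s$ and $\theta=q\xi'-\xi$. The Gibbs average with weights $e^H/Z$ is $\langle\cdot\rangle$, and the overlaps are $Q_{ab}=\sigma^a\cdot\sigma^b/N$.

For a distribution function $x$ on $[0,1]$ let $\Phi(u,y)$ solve $\partial_u\Phi=-\frac12\xi''(\Phi''+x\Phi'^2)$ with $\Phi(1,y)=\log2\cosh y$. Let $m(u)=\Phi'(u,y(u))$, where $dy=\xi''xm\,du+\sqrt{\xi''}\,dW$ and $y(0)\sim N(0,\beta_1^2)$. Put $\Gamma(u)=Em(u)^2$ and
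$$\mathcal P(x)=E\Phi(0,y(0))-\tfrac12\int_0^1\theta'x\,du,\qquad \Xi(u)=\int_{q_0}^u\xi''(v)(\Gamma(v)-v)\,dv,\tag{2}$$
where $q_0$ is the bottom of the support. Then $N^{-1}E\log Z\to\min\mathcal P$ [2]. The minimizer is unique [18], and it is characterized by $\Xi$ being maximal on its support [19].

Let $\mathcal B_R$ be the set of $\beta\in(0,\infty)^{\mathcal S}$ for which the minimizer consists of $R+1$ jumps, at $0<q_0<\dots<q_R<1$, and
$$\Xi(u)<0\quad\text{for }u\notin\{q_0,\dots,q_R\},\qquad \Gamma'(q_r)<1\quad\text{for all }r.\tag{3}$$
These are the strict forms of the optimality conditions. The values of $x$ are $0=p_0<p_1<\dots<p_{R+1}=1$. We write $\mu_r=p_{r+1}-p_r$, $\lambda_r=\xi'(q_r)$, $q_{R+1}=1$ and $\Delta\theta_j=\theta(q_j)-\theta(q_{j-1})$. Other differences are denoted similarly, with $\Delta\lambda_0=\lambda_0$.

*Replica sums.* For two different replicas the label $a\cap b$ is the index of the $q_r$ nearest to $Q_{ab}$, and $a\cap a=R+1$. A **tree** $T$ is an ultrametric array of labels. Its nodes of level $j$ are the classes of the relation $a\cap b\ge j$. The class of $a$ is $a|j$, and the parent of a node $w$ is $w^-$. For nodes or replicas $u,u'$, the numbers $q_{uu'}$ and $\lambda_{uu'}$ are taken at the level of their last common node.

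If a node $u$ of level $j\le R$ has $n_u$ children, put $\omega_u=p_j-n_up_{j+1}$. Let $F(u)$ be the value of $F(e)$ for a new replica $e$ branching off $T$ at $u$, and define
$$\sum_eF(e)=\sum_{a\in T}F(a)+\sum_u\omega_uF(u),\qquad \sum_{(ef)}=\frac12\sum_e\sum_{f\ne e}.\tag{4}$$
For integer block sizes these are ordinary sums, and identities polynomial in the $p_j$ persist. So sums may be interchanged, and they do not depend on the tree in which they are computed. A function of the labels alone, summed over all replicas but one, gives a result independent of which one is kept. Also $\sum_{e\in w}1=p_j$ for $w$ of level $j$, so that $\sum_e1=0$. All matrix products below use (4).

*One spin on a tree.* Let $\Phi_R(y)=\log2\cosh y$ and
$$\Phi_{j-1}(y)=p_j^{-1}\log E\,e^{p_j\Phi_j(y+z)},\qquad z\sim N(0,\Delta\lambda_j).\tag{5}$$
Attach an independent $z_u\sim N(0,\Delta\lambda_j)$ to each node of level $j\le R$, and let $y_u$ be the sum of the $z$'s from the root to $u$. Attach a spin $\varepsilon_a$ to each replica. The symbols $\mathsf E$ and $\operatorname{Cov}$ refer to the normalized weight
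$$\exp\Big(\sum_{a\in T}\varepsilon_ay_{a|R}+\sum_u\omega_u\Phi_{{\rm level}(u)}(y_u)\Big).\tag{6}$$
This is a Markov chain on the tree. Along each branch $m_u=\Phi_j'(y_u)$ is a martingale ending in $\varepsilon_a$, and $\mathsf E\varepsilon_a\varepsilon_b=q_{ab}$. With $\partial_w=\partial/\partial z_w$, integration by parts gives
$$\mathsf E[z_wF]=\Delta\lambda_j\Big(\mathsf E\,\partial_wF+\sum_{e\in w}\mathsf E[F\varepsilon_e]\Big).\tag{7}$$
Put $S_j(e)=\Phi_j(y_{e|j})-\Phi_{j-1}(y_{e|j-1})$ for $1\le j\le R$. Differentiating (6), we find for a function $\gamma$ of the spins and a fixed function $F$ of spins and fields
$$\partial_{\lambda_r}\mathsf E\gamma=\sum_{(ef):\,e\cap f=r}\operatorname{Cov}(\gamma,\varepsilon_e\varepsilon_f),\qquad p_j\partial_{p_j}\mathsf EF=\sum_e\operatorname{Cov}(F,S_j(e)).\tag{8}$$

*The matrices.* Let $D$ be diagonal on pairs, with entries $\xi''(q_{ab})$, and let
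$$\begin{gathered}C_{ab,cd}=\operatorname{Cov}(\varepsilon_a\varepsilon_b,\varepsilon_c\varepsilon_d),\qquad B_{ab;ej}=\operatorname{Cov}(\varepsilon_a\varepsilon_b,S_j(e)),\\ A_{ai;ej}=\operatorname{Cov}(S_i(a),S_j(e))-\Delta\theta_j\,1\{i=j\le a\cap e\}.\end{gathered}\tag{9}$$
The matrices $A$ and $B$ act on **node functions** $\delta_j(e)$, which depend on $e|j$ only. On these the unit matrix is $I_{ai;ej}=p_j^{-1}1\{i=j\le a\cap e\}$. We shall see that $1-CD$ is invertible. Define
$$G=(1-CD)^{-1}C,\quad \tilde B=(1-CD)^{-1}B,\quad V=A+B^TD\tilde B,\quad G^*=G-\tilde BV^{-1}\tilde B^T.\tag{10}$$
The Hessian of [5] is $M=D-DCD$. Its inverse is $D^{-1}+G$, and $G$ is the usual propagator of the overlaps. In the same way $D^{-1}+G^*$ is the upper left block of the inverse of the **bordered matrix**
$$\begin{pmatrix}M&-DB\\-B^TD&-A\end{pmatrix}.\tag{11}$$
In the basis of [5], the block $M^{(k)}$ gains one row and column for each $j$ with $\max(k,1)\le j\le R$.

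A **contrast** on $T$ is a real vector $c_{ab}$, indexed by the pairs of $T$, whose sum over the pairs of each level is zero. It is a **replicon** contrast if $\sum_{b\in T:\,a\cap b=r}c_{ab}=0$ for all $a$ and $r$.

**Theorem.** *Let $R\ge1$ and $|\mathcal S|\ge2R+2$.*

*(a) For every $\beta\in\mathcal B_R$ each tree has a positive limiting probability. There are numbers $q_r^N\to q_r$ such that all moments of $\sqrt N(Q_{ab}-q^N_{a\cap b})$ under $E\langle\cdot\rangle$ stay bounded.*

*(b) The matrix $V$ is invertible for almost every $\beta\in\mathcal B_R$. For every tree $T$ and contrast $c$, consider the law of $\sqrt N\sum_{a<b}c_{ab}Q_{ab}$ under $E\langle\cdot\rangle$ conditioned on $T$. Its Lévy distance from $N(0,c\cdot G^*c)$ tends to zero in Lebesgue measure on compact subsets of $\mathcal B_R$.*

*(c) For almost every $\beta\in\mathcal B_R$ some contrast has $c\cdot G^*c\ne c\cdot Gc$. For replicon contrasts the law converges to $N(0,c\cdot Gc)$ at every $\beta\in\mathcal B_R$.*

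## 3. The saddle point

*Invertibility of $1-CD$.* Write $m_j=m_{1|j}$ and $m_{R+1}=\varepsilon_1$. Let $\mathsf E_j$ condition on levels up to $j$, with $\mathsf E_{-1}=\mathsf E$. Differentiating (5) twice gives
$$\Phi_r''=\sum_{j>r}p_j\,\mathsf E_r(m_j^2-m_{j-1}^2).\tag{12}$$
Put $\zeta^r_j=m_r(m_j-m_{j-1})$ for $j>r$ and $\zeta_j^r=\frac12(\mathsf E_j-\mathsf E_{j-1})m_r^2$ for $j\le r$. Define
$$K_{rs}(i)=\sum_{j\le i}\mathsf E\zeta_j^r\zeta_j^s,\qquad L_r(i,j)=1\{i,j>r\}\,\mathsf E\big[(\mathsf E_rm_i^2-m_r^2)(\mathsf E_rm_j^2-m_r^2)\big].$$
For $a\cap b=r$ and $c\cap d=s$ we claim that
$$\begin{aligned}C_{ab,cd}={}&1\{r=s\}\big[L_r(a\cap c,b\cap d)+L_r(a\cap d,b\cap c)\big]\\&+K_{rs}(a\cap c)+K_{rs}(a\cap d)+K_{rs}(b\cap c)+K_{rs}(b\cap d).\end{aligned}\tag{13}$$
Let $i=a\cap c$ be the largest of the four cross labels. If $r=s$ and $j=b\cap d>r$, both sides equal $\mathsf E[\mathsf E_rm_i^2\,\mathsf E_rm_j^2]-q_r^2$. Otherwise the other cross labels are $\min(i,r)$, $\min(i,s)$ and $\min(i,r,s)$. Both sides then equal $\operatorname{Cov}(\mathsf E_i[\varepsilon_1m_r],\mathsf E_i[\varepsilon_1m_s])$, as one sees by summing martingale increments.

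Thus $C=L+JKJ^T$, where $(Ju)_{ab}=u_{a\cap b}(a)+u_{a\cap b}(b)$. This is the kernel form of [5]. The replica Fourier transform [20]
$$\hat K_k=\sum_{j\ge k}p_j[K(j)-K(j-1)],\qquad 1\le k\le R+1,$$
turns products into products. It annihilates only constants, whose products vanish. So a two-index kernel is invertible when all its transforms are.

On pairs of level $r$ the operator $L$ is diagonalized by the transform in both arguments. By (12) its eigenvalues $\hat L_r(k,l)$, $k,l>r$, lie in $[0,\mathsf E\Phi_r''^2]$. Since $\Gamma'(q_r)=\xi''(q_r)\mathsf E\Phi_r''^2<1$, the operator $1-LD$ has positive eigenvalues.

The transform of $W=J^TD(1-LD)^{-1}J$ is diagonal in $r$. Its entries are positive multiples of $-2\mu_r$, $-\mu_r-p_{r+1}$ or $-\mu_r$, according as $k\le r$, $k=r+1$ or $k>r+1$. Each $\hat K_k$ is positive semidefinite, so $\det(1-\hat K_k\hat W_k)\ge1$. Hence $1-KW$ is invertible, and so is $1-CD$.

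*Dependence on the couplings.* The $R$-step functional is the value at $\lambda_r=\xi'(q_r)$ of
$$\mathcal P(p,\lambda,q)=\mathsf E\Phi_0-\tfrac12\lambda_R+\tfrac12\xi(1)+\tfrac12\sum_r\mu_r(\lambda_rq_r-\xi(q_r)).$$
Its partial derivatives, which vanish at the Parisi solution, are
$$\mathcal P_{p_j}=\frac{\mathsf ES_j}{p_j}-\frac12\Delta(\lambda q-\xi)_j,\qquad \mathcal P_{\lambda_r}=\frac{\mu_r}2(q_r-\mathsf Em_r^2),\qquad \mathcal P_{q_r}=\frac{\mu_r}2(\lambda_r-\xi'(q_r)).\tag{14}$$
Its Hessian $\mathcal P''$ is invertible there; compare Lemma 2.6 of [14]. To see this, recall from [18] that $E\Phi(0,y(0))$ is the maximum over adapted $|v|\le1$ of
$$E\Big[\log2\cosh\Big(y(0)+\int\xi''xv\,du+\int\sqrt{\xi''}\,dW\Big)-\frac12\int\xi''xv^2du\Big],$$
attained at $v=m$. Using the same $v$ for a nearby step function $x'$ gives, with $c_0>0$,
$$\mathcal P(x')-\mathcal P(x)\ge-\tfrac12\int\Xi\,dx'+c_0\,E\Big[(1-m(1)^2)\Big(\int\xi''(x'-x)m\,du\Big)^2\Big].$$
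By (3) the first term is at least a multiple of $|q'-q|^2$. The last integral is $\sum_j(p_j'-p_j)\int_{q_{j-1}}^{q_j}\xi''m\,du+O(|q'-q|)$. These $R$ integrals are linearly independent, because $m$ is a martingale of strictly increasing variance. So the minimum is quadratically nondegenerate. Since $\mathcal P_{qq}$ is invertible, so is $\mathcal P''$.

By the implicit function theorem the saddle point continues smoothly in $\beta$. Conditions (3) persist, so it remains the minimizer and $\mathcal B_R$ is open.

By Descartes' rule of signs, a combination of $2R+2$ powers can be given arbitrary values and derivatives at $R+1$ positive points. We may therefore choose
$$\ell_j(q)=\sum_sc_{js}\beta_sq^s,\qquad \ell_j(q_r)=1\{r\ge j\},\quad \ell_j'(q_r)=0\quad(0\le r\le R).\tag{15}$$
Varying $\xi$ by $\ell_j$ perturbs only $\mathcal P_{p_j}$ in (14). The $(\lambda,q)$ block of $\mathcal P''$ is invertible, because it reduces to $1-CD$ on vectors depending only on the level. Hence the $p$ block of $(\mathcal P'')^{-1}$ is invertible, and **the map $\beta\mapsto(p_1,\dots,p_R)$ is a submersion**.

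*Examples.* For every $R$, Proposition 5.1 and Lemma 2.6 of [14] provide an even polynomial $\xi$ with $\xi''(0)<1$ that satisfies (3) with $q_0=0$ and has a nondegenerate Hessian in the other variables. There $\mathsf Em_0^2-q_0$ has a negative derivative in $q_0$ and zero derivative in the others. The solution therefore continues when a small field and further small even terms are added. Then $q_0>0$ and (3) persists. So $\mathcal B_R$ is nonempty for a suitable $\mathcal S$ with $|\mathcal S|\ge2R+2$.

## 4. Preliminary estimates

From now on $\beta$ ranges over a small closed ball in $\mathcal B_R$, and estimates are uniform in it. We call an event **rare** if its probability is exponentially small in $N$.

*Overlaps.* It is rare for $Q_{12}$ to be at a fixed positive distance from all the $q_r$. Below $q_0$ this is Talagrand's positivity theorem for even mixtures in a nonzero Gaussian field ([7], Sec. 14.12).

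Above $q_0$ we use the Guerra-Talagrand bound ([2]; [7], Ch. 14). If the step function equal to $x'/2$ on $[0,u)$ and to $x'$ on $[u,1]$ is nondecreasing with values in $[0,1]$, then
$$N^{-1}E\log\sum_{Q_{12}=u}e^{H(\sigma^1)+H(\sigma^2)}\le2\mathcal P(x').$$
Here $\mathcal P$ is given by (2) even if $x'$ is not monotone. Let $q_r$ be the last atom below $u$, and take $x'=x+t1_{[q_r,u)}$ with small $t>0$. The bound is $2\mathcal P(x)+t\,\Xi(u)+O(t^2)$, which is below $2\mathcal P(x)$ by (3).

By Gaussian concentration, such a gap is equivalent to rarity. The gap is Lipschitz in $\beta$, which gives the uniformity. In particular we may keep the thresholds between labels fixed on the ball.

By convexity the derivatives $\beta_s(1-E\langle Q_{12}^s\rangle)$ of $N^{-1}E\log Z$ converge to those of its smooth limit. There are enough powers to identify the $R+1$ masses, so
$$p_j^N:=E\langle1\{1\cap2<j\}\rangle\to p_j .$$

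*Energies.* Given $\sigma^1$, the disorder has density proportional to $\exp(-|g|^2/2+H(\sigma^1)-\log Z)$, which is strongly log-concave. By gauge symmetry the conditional mean of $H_s(\sigma^1,\dots,\sigma^1)$ does not depend on $\sigma^1$. Let $H^j(\sigma)=\sum_sc_{js}H_s(\sigma,\dots,\sigma)$. It follows that
$$\eta_j(a)=N^{-1/2}\big(H^j(\sigma^a)-E\langle H^j\rangle\big)$$
is subgaussian uniformly in $N$. Integration by parts gives $E\langle H^j\rangle=N(\ell_j(1)-E\langle\ell_j(Q_{12})\rangle)$.

*Ultrametricity.* Consider any array of labels on $n\ge2$ replicas, and let $j=1+\max_{a<n}a\cap n$. A **duplicate** of it adds a replica $n+1$ that has the same labels with $1,\dots,n-1$ as $n$ has, and $n\cap(n+1)<j$. We show that an array is rare if all its duplicates are.

For $j=R+1$ this follows from the Cauchy-Schwarz inequality. For $j\le R$, shift the disorder so as to add $tN\ell_j(Q(\sigma^n,\cdot))$ to $H$. By the Cameron-Martin formula the probability of the array is at most
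$$E\left\langle 1_{\rm array}\,\frac{\exp\big(tN\sum_{a\le n}\ell_j(Q_{an})-tH^j(\sigma^n)\big)}{\langle\exp tN\ell_j(Q(\sigma^n,\cdot))\rangle^n}\right\rangle.\tag{16}$$
Let $\mathcal A$ be the set of configurations having the labels of $n$ with $1,\dots,n-1$, and fix $0<\epsilon<p_j/(n+1)$. Outside a rare event the following hold, for some $c_0>0$:

- the numerator is at most $e^{tN(1-p_j+\epsilon)}$;
- apart from a Gibbs mass $e^{-c_0N}$, the function $\ell_j(Q(\sigma^n,\cdot))$ is at least $-\epsilon$ everywhere and at least $1-\epsilon$ on $\mathcal A$;
- $\langle1_{\mathcal A}\rangle\ge2e^{-c_0N}$.

The denominator is then at least $2^{-n}\langle1_{\mathcal A}\rangle e^{tN(1-n\epsilon)}$. The average over $\sigma^n\in\mathcal A$ cancels $\langle1_{\mathcal A}\rangle$ and leaves an exponentially small quantity. The integrand has $L^2$ norm $e^{O(tN)}$, so the rare event is also negligible for small $t>0$.

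Now suppose that a triple with $1\cap2<1\cap3\le2\cap3$ is not rare. Duplicating, we get an array that is not rare and has $n'$ copies each of replicas 2 and 3, with labels inside each group at most $2\cap3$. If all overlaps are within $\epsilon$ of their atoms, the barycentres of the two groups are at squared distance at most $N(4\epsilon+2/n')$. Their overlaps with $\sigma^1$ differ by at least $q_{13}-q_{12}-2\epsilon$. This is impossible for small $\epsilon$ and large $n'$. Hence **every array which is not a tree is rare**. Contributions of rare events will be dropped.

## 5. The linear equations

In this section and in the Appendix, $p$ stands for $p^N$. Likewise $q$ stands for the nearby solution $q^N$ of $\mathsf Em_r^2=q_r$, $\lambda_r=\xi'(q_r)$, which exists by Sec. 3. The $\ell_j$ are adjusted to $q^N$.

Define $\pi(T)=1$ for one replica, and let $\pi$ be multiplied by $-\omega_u/n>0$ when a replica is attached at the node $u$ of a tree with $n$ replicas. By the counting interpretation of (4), the order of attachment is immaterial. Put
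$$\nu_T(F)=E\langle F1_T\rangle/\pi(T).$$
With this normalization, the extra replicas produced by Gaussian integration by parts are summed exactly by (4), each term being evaluated on the enlarged tree. We usually omit the index $T$.

*Observables.* We use two kinds of observables $O$ on a tree, each with a reference value $\bar O$ and an insertion $O^\sharp$.

(i) **Multi-overlaps** $O=N^{-1}\sum_i\gamma(\sigma_i^1,\dots,\sigma_i^n)$, with $\gamma$ a monomial. Here $\bar O=\mathsf E\gamma$ and $O^\sharp=\gamma(\varepsilon)$.

(ii) **Energies** $O=N^{-1}H_s(\sigma^{b_1},\dots,\sigma^{b_s})$, the $b_l$ not necessarily distinct. Here
$$\bar O=\beta_s\sum_f\prod_lq_{b_lf},\qquad O^\sharp=\beta_s\sum_l\sum_f\varepsilon_{b_l}\varepsilon_f\prod_{l'\ne l}q_{b_{l'}f}.$$

Put $Y_O=\sqrt N(O-\bar O)$. For an overlap we write $X_{ab}$, with $X_{aa}=0$. Let $(O,O')=\prod_lq_{b_lb_l'}$ for two energies of the same degree, and $0$ in all other cases. Both $\sharp$ and $(\cdot,\cdot)$ extend linearly to combinations $Y$ of the $Y_O$.

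A **test function** is $\phi=\psi(Y)$, where $Y$ is such a combination on a tree $T_0$, and $\psi$ is either a polynomial of degree $k$ or $e^{ity}$ (then $k=0$). Errors are measured by
$$\rho=N^{-1/2}(1+\|X_{12}\|_{2\kappa})^2\,\|1_{T_0}(1+|Y|)^k\|_{\kappa'},$$
with any fixed conjugate exponents $1<\kappa,\kappa'<\infty$.

*Fluctuating block sizes.* For an energy $O$, integration by parts reads
$$\nu(OF)=\beta_s\sum_f\nu\Big(F\prod_lQ_{b_lf}\Big)+N^{-1/2}\nu(\partial_OF).\tag{17}$$
Here $\partial_O$ is a derivative in the disorder, and $\partial_OY_{O'}$ is $(O,O')$ with $Q$ in place of $q$.

Apply this to $H^j(\sigma^a)$, and put $w=a|j$ and $\mathcal D_wF=\eta_j(a)F-\partial_{\eta_j(a)}F$. By (15), $\ell_j(Q_{af})=1\{f\in w\}+O(X_{af}^2/N)$ for $f\ne a$. Hence
$$\sum_{f\in w}\nu_{T\cup f}(F)=p_j\nu_T(F)+N^{-1/2}\nu_T(\mathcal D_wF)+O\big(N^{-1}\|X_{12}\|^2_{2\kappa}\|1_TF\|_{\kappa'}\big).\tag{18}$$
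For the root and for single replicas this holds with $\mathcal D_w=0$.

Subtracting from (18) the same identity for the children of $w$ gives $\omega_w(\nu_{T\cup f}-\nu_T)(F)$, for $f$ attached at $w$. Since $|X_{ab}|\le2\sqrt N$, it follows that $\nu(X_{ef}\phi)$, $\nu(\psi'(Y))$ and
$$d_w=\nu(\mathcal D_w\phi)$$
depend, up to $O(\rho)$, only on the positions of $e,f,w$ relative to $T_0$. It also follows that, for any function $F(f)$ of the position of $f$,
$$\sqrt N\sum_fF(f)\,[\nu_{T\cup f}(\phi)-\nu_T(\phi)]=\sum_wd_w[F(w)-F(w^-)]+O(\rho).\tag{19}$$
The last sum runs over the nodes of $T$ of levels $1,\dots,R$. Thus the size of the block $w$ behaves as if shifted by $N^{-1/2}d_w$.

*The two equations.* Expanding (17) and using (19), we get for an energy
$$\begin{aligned}\nu(Y_O\phi)={}&\beta_s\sum_l\sum_f\nu(X_{b_lf}\phi)\prod_{l'\ne l}q_{b_{l'}f}+\beta_s\sum_wd_w\Big[\prod_lq_{b_lw}-\prod_lq_{b_lw^-}\Big]\\&+(O,Y)\,\nu(\psi')+O(\rho).\end{aligned}\tag{20}$$
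For a multi-overlap the Appendix gives
$$\nu(Y_O\phi)=\operatorname{Cov}(\gamma,\Pi)+O(\rho),\tag{21}$$
$$\Pi=\sum_{(ef)}\xi''(q_{ef})\,\nu(X_{ef}\phi)\,\varepsilon_e\varepsilon_f+\sum_{j=1}^R\frac1{p_j}\sum_ed_{e|j}S_j(e)+\nu(\psi')\,Y^\sharp.\tag{22}$$

*Proof of (a).* Take $\phi=X_{12}^{2k-1}$. Use (21) for all pairs and apply $(1-CD)^{-1}$. Since $\eta_j$ is subgaussian, $|d_w|=O(\|X_{12}\|_{2k}^{2k-1})$. With $2\kappa=2k+1$ we obtain
$$E\langle X_{12}^{2k}\rangle=O\big(1+\|X_{12}\|_{2k}^{2k-1}+N^{-1/2}E\langle|X_{12}|^{2k+1}\rangle\big).$$
For every $\epsilon>0$ the event $|X_{12}|>\epsilon\sqrt N$ is rare, so the last term is absorbed on the left. All moments of $X_{12}$ are therefore bounded.

Now (20) and (21) with $\phi=Y_O^{2k-1}$ and $\kappa=2k$ bound all moments of every $Y_O$. So $\rho=O(N^{-1/2})$, and (18) gives $\nu_T(1)\to1$. This proves (a).

*Limit points.* Fix $\beta$. Every sequence of $N$'s has a subsequence along which all joint laws of the $Y_O$, given any tree, converge with all moments. By (18) the limits are consistent. They define random variables on the infinite tree, invariant in law under its automorphisms. We call this a **limit point** and write $\mathbb E$ for its expectation. At a limit point, (20)-(22) hold exactly, with the Parisi values of $p$ and $q$.

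## 6. The free energy of a cluster

We work at a limit point. Let $v$ be a node of level $j$, $0\le j\le R$, and let $b_1,b_2,\dots$ lie in distinct children of $v$. We call them **fresh** for $\phi$ if these children contain no replica of $\phi$.

Copies of a variable $Y(b_1,b_2,\dots)$ built on disjoint sets of children are exchangeable. Their averages converge in $L^2$ to a variable $[Y]_v$, and $\mathbb E\,[Y]_v\phi=\mathbb E\,Y\phi$ for fresh $b$'s.

For a polynomial $h(m)=\sum h_sm^s$ let $Y_h$ be the combination of multi-overlaps given by $\hat h=\sum h_s\varepsilon_{b_1}\cdots\varepsilon_{b_s}$. Let $\Pi_{ef}$ be the coefficient of $\varepsilon_e\varepsilon_f$ in $\Pi$. For fresh $b$'s,
$$\operatorname{Cov}(\hat h,\Pi)=\operatorname{Cov}\big(h(m_v)+h'(m_v)(\varepsilon_{b_1}-m_v),\,\Pi\big)+\tfrac12\Pi_{b_1b_2}\,\mathsf E[h''(m_v)\Phi_j''^2].\tag{23}$$
To see this, expand $\hat h$ in the variables $\varepsilon_{b_l}-m_v$. Each term of $\Pi$ involves at most two of the fresh children, so orders three and higher drop out. The coefficients of $\Pi$ do not distinguish the fresh children, so the linear terms combine as shown. The quadratic terms follow from (12), which says that $\sum_{e\in b|(j+1)}\mathsf E[(\varepsilon_b-m_v)\varepsilon_e\mid y_v]=\Phi''_j(y_v)$.

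Put $\|h\|_*^2=\mathsf E(h^2+h'^2+h''^2)(m_v)$. We claim that, uniformly in the degree of $h$,
$$\mathbb E\,[Y_h]_v^2=O(\|h\|_*^2).\tag{24}$$
Let $\phi$ be a copy of $Y_h$ on other children of $v$. By (21) and (23),
$$\mathbb E\,Y_h\phi=\operatorname{Var}h(m_v)+\mathbb E\,\mathcal Z\phi .$$
Here $\mathcal Z$ is a replica sum of the $X_{ef}$ and $\eta_i(e)$, with coefficients $O(\|h\|_*)$ that depend only on positions relative to $b_1,b_2$.

Now exchange the roles. Apply (21) to $\phi$, with the terms of $\mathcal Z$ as test functions, and sum. After interchanging the sums, the resulting $\Pi$ is a replica sum of the $\varepsilon_e\varepsilon_f$ and $S_i(e)$. Its coefficients are $O(\|h\|_*)$ and depend only on positions relative to $b_1,b_2$. So (23) applies again and gives $\mathbb E\,\mathcal Z\phi=O(\|h\|_*^2)$, which proves (24).

Thus $[Y_h]_v$ extends by continuity to the Legendre transform
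$$\Lambda_j(m)=\Phi_j(y)-my,\quad m=\Phi_j'(y),\qquad \Lambda_j'=-y,\quad \Lambda_j''=-1/\Phi_j''.$$
Indeed, (12) gives $p_{j+1}(1-m^2)\le\Phi_j''\le1-m^2$. Also $1/\Phi_j''=O(e^{2|y|})$ by (5), and $y_v$ has Gaussian tails. By dominated convergence $\Lambda_j(tm)\to\Lambda_j(m)$ in $\|\cdot\|_*$ as $t\uparrow1$, and $\Lambda_j(tm)$ is a $C^2$ limit of polynomials on $[-1,1]$.

Let $\mathcal E_v$ be the fluctuation of $N^{-1}\sum_s\beta_sH_s(\sigma^{b_1},\dots,\sigma^{b_s})$, let $\chi_j=\mathsf E\Phi_j''$, and define
$$U_h(v)=\big[\,Y_h+\mathcal E_v-\tfrac12\xi''(q_j)\chi_jX_{b_1b_2}\big]_v,\qquad U(v)=U_{\Lambda_j}(v).\tag{25}$$
The three terms are the fluctuations of the entropy, the energy and the Onsager term of the cluster $v$. The identity we need is
$$\mathbb E\,U(v)\phi=\operatorname{Cov}(\Phi_j(y_v),\Pi)-\sum_{i=1}^j\Delta\theta_i\,d_{v|i}+(\mathcal E_v,Y)\,\mathbb E\psi'.\tag{26}$$

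To prove it, take fresh $b$'s and write $b=b_1$ and $x_{ef}=\mathbb EX_{ef}\phi$. Put $\tau=\xi''(q_j)\chi_jx_{b_1b_2}$. By (23),
$$\mathbb E\,[Y_{\Lambda_j}]_v\phi=\operatorname{Cov}(\Phi_j(y_v)-y_v\varepsilon_b,\Pi)-\tfrac12\tau .$$
Integrate $y_v$ by parts with (7), and use $\operatorname{Cov}(\varepsilon_b\varepsilon_f,\Pi)=x_{bf}$. The derivative of $S_i(e)$ contributes only when $e|i=b|i$. This gives
$$\operatorname{Cov}(y_v\varepsilon_b,\Pi)=\sum_f\lambda_{vf}x_{bf}+\sum_{i\le j}d_{b|i}\,\Delta(\lambda q)_i+\lambda_j\sum_{i>j}d_{b|i}\,\Delta q_i .$$
On the other hand, (20) gives
$$\mathbb E\,\mathcal E_v\phi=\sum_f\lambda_{vf}x_{bf}+\tau+\sum_{i\le j}d_{b|i}\,\Delta\xi_i+\lambda_j\sum_{i>j}d_{b|i}\,\Delta q_i+(\mathcal E_v,Y)\,\mathbb E\psi'.$$
Here $\tau$ comes from the terms in which $f$ lies in the child of another $b_{l'}$, since $q_{b_{l'}f}-q_j$ sums to $\chi_j$ over that child. The Onsager term contributes $-\frac12\tau$. Adding up, we obtain (26).

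Finally we introduce
$$\mathcal V_j=\sum_a\mathbb E\,U(a|j)U(1|j)=\sum_{i=1}^jp_i\,[\Upsilon(i)-\Upsilon(i-1)],\tag{27}$$
where $\Upsilon(i)$ is the expectation for $a\cap1=i$. By exchangeability, $\Upsilon(i)$ is the mean square of the average of $U$ over the level $j$ descendants of a node of level $i$. So it is nondecreasing in $i$. Hence $\mathcal V_j\ge0$, and **$\mathcal V_j=0$ forces $U(v)$ to be the same for all nodes $v$ of level $j$**.

## 7. Closing the equations

*Response to the couplings.* Let $O^N(\beta)$ be the mean of an observable $O$ conditioned on its tree. Let $Y_s(a)$ be the fluctuation of $N^{-1}H_s(\sigma^a,\dots,\sigma^a)$. Differentiating the Gibbs weights gives
$$\partial_{\beta_s}O^N=\nu_T(1)^{-1}\sum_a\nu\big(\sqrt N(O-O^N)\,Y_s(a)\big).$$
This is bounded uniformly in $N$ and $\beta$. At a limit point it converges to $\sum_a\mathbb E\,Y_s(a)Y_O$, which we now compute.

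Take $\phi=Y_O$ and regard $\bar O$ as a function of $(p,\lambda,q,\beta)$. Define
$$\dot p_j=\sum_ed_{e|j},\qquad \dot q_r=-\frac2{\mu_r}\sum_{(ef):\,e\cap f=r}x_{ef},\qquad \dot\lambda_r=\xi''(q_r)\dot q_r-\frac2{\mu_r}\partial_{q_r}\bar O,$$
$$u_j=\sum_a\mathbb E\,[U(a|j)-U(a|j-1)]\,Y_O .$$
Then, with $\nabla$ the gradient in $(p,\lambda,q)$,
$$\mathcal P''\,(\dot p,\dot\lambda,\dot q)+\nabla\bar O=\big((u_j/p_j)_j,\ 0,\ 0\big).\tag{28}$$
The $q$ component is the definition of $\dot\lambda$. The $\lambda$ component is (21), summed over the pairs of level $r$. The $p$ component is the difference of (26) for $a|j$ and $a|j-1$, summed over $a$. To identify the coefficients, note that (8) and (14) give, for $1\cap2=r'$,
$$\begin{gathered}-\frac{\mu_{r'}}2\sum_{(ef):\,e\cap f=r}C_{ef,12}=\mathcal P_{\lambda_r\lambda_{r'}},\qquad \sum_{(ef):\,e\cap f=r'}B_{ef;1j}=-\frac{\mu_{r'}}2\sum_aB_{12;aj}=p_j\mathcal P_{p_j\lambda_{r'}},\\ \sum_a\operatorname{Cov}(S_j(a),S_i(1))=p_ip_j\mathcal P_{p_ip_j}+1\{i=j\}\,p_j\Delta\theta_j .\end{gathered}$$
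The last formula uses $\mathsf E\,\partial_{p_j}S_i=-1\{i=j\}\mathsf ES_j/p_j$ and the stationarity condition $\mathsf ES_j=\frac12p_j\Delta\theta_j$. Its final term cancels the term $\Delta\theta_jd_{a|j}$ of (26).

The remaining terms produce $\nabla\bar O$. For a multi-overlap this is (8). For an energy, the coefficients of level $r$ in $O^\sharp$ sum to $\partial_{q_r}\bar O$, and $\sum_a(\mathcal E_{a|j}-\mathcal E_{a|j-1},O)=p_j\partial_{p_j}\bar O$.

In the same way (20) gives
$$\sum_a\mathbb E\,Y_s(a)Y_O=\partial_{\beta_s}\bar O+\nabla\mathcal P_{\beta_s}\cdot(\dot p,\dot\lambda,\dot q).$$
Let $O^\infty(\beta)$ be $\bar O$ at the Parisi solution. Along this solution $\nabla\mathcal P_{\beta_s}=-\mathcal P''\partial_{\beta_s}(p,\lambda,q)$. Inserting (28), we find
$$\lim\partial_{\beta_s}(O^N-O^\infty)=-\sum_{j=1}^Ru_j\,\partial_{\beta_s}\log p_j.\tag{29}$$

*The variances vanish.* Fix $j\ge1$. By the submersion property there is a smooth vector field $\mathbf n(\beta)$ with $\partial_{\mathbf n}\log p_i=-1\{i\le j\}$. In this direction the right-hand side of (29) is $\sum_a\mathbb E\,U(a|j)Y_O$.

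For a polynomial $h$ with rational coefficients, write the bracket in (25) as a finite sum $\sum_O\alpha_O(\beta)Y_O$, and put
$$F_N^h(\beta)=\sum_O\alpha_O(\beta)\,\partial_{\mathbf n}(O^N-O^\infty).$$
Since $O^N\to O^\infty$ with bounded gradients, $F_N^h$ is bounded and $\int_\Omega F_N^h\,d\beta\to0$ for every measurable subset $\Omega$ of the ball.

At any limit point $F_N^h$ converges to $\sum_a\mathbb E\,U(a|j)U_h(1|j)$. By (24),
$$|\lim F_N^h-\mathcal V_j|\le\epsilon_h(\beta),\tag{30}$$
where $\epsilon_h$ is a fixed multiple of $\|h-\Lambda_j\|_*$. In particular $\inf_h\epsilon_h(\beta)=0$.

Because $\mathcal V_j\ge0$, we have $\liminf F_N^h\ge-\epsilon_h$ at every $\beta$. Therefore $\limsup\int_\Omega|F_N^h|\le2\int_\Omega\epsilon_h$. By (30) also $\limsup|F_N^h-F_N^{h_1}|\le\epsilon_h+\epsilon_{h_1}$ for any other polynomial $h_1$. Hence
$$\limsup_N\int_\Omega(F_N^h-\epsilon_h)^+\,d\beta\le3\int_\Omega\epsilon_{h_1}\,d\beta .$$
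Divide the ball into countably many sets, on each of which some $\epsilon_{h_1}$ is as small as we please. This shows that $(F_N^h-\epsilon_h)^+\to0$ in $L^1$.

So every sequence of $N$'s has a subsequence along which this convergence holds almost everywhere, for all $h$ and $j$. By (30), **for almost every $\beta$, all limit points of this subsequence have $\mathcal V_1=\dots=\mathcal V_R=0$**.

*Proof of (b).* Take such a limit point. For any test function, $\mathbb E[U(a|j)-U(a|j-1)]\phi$ is now independent of $a$. Put $\delta_j(e)=d_{e|j}/p_j$.

First let $\phi=\eta_i(1)$. By (15) its insertion is constant, so (21) reads $x=\tilde B\delta$. The difference of (26) between two consecutive levels becomes
$$(V\delta)_j(a)=-1\{i=j\le a\cap1\}+Z_{ji},$$
with $Z$ independent of the replicas. The first term is $-p_iI$, and products of replica-independent matrices vanish. The right-hand side is thus invertible in the finite-dimensional algebra of invariant matrices on node functions. Hence $V$ is invertible.

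Next let $\phi=e^{itY}$ with $Y=c\cdot X$. For a contrast, $Y$ is the variable of the theorem. With $c'=it\,(\mathbb E\phi)\,c$, equations (21) and (26) become
$$x=C(Dx+c')+B\delta,\qquad B^T(Dx+c')+A\delta=z,\tag{31}$$
where $z_j$ does not depend on the replica. Their solution is
$$x=G^*c'+\tilde BV^{-1}z .$$
The last term depends only on the level of the pair, so the contrast annihilates it. We are left with
$$\mathbb E\,Ye^{itY}=it\,(c\cdot G^*c)\,\mathbb Ee^{itY},$$
so $Y\sim N(0,c\cdot G^*c)$. Every sequence of $N$'s therefore has a subsequence along which the convergence holds almost everywhere. This is convergence in measure.

*Proof of (c).* For $a\cap b=r$, the entry $\tilde B_{ab;ej}$ depends only on $r$, $j$ and $\max(a\cap e,b\cap e)$. By ultrametricity it can be written as $F(a\cap e)+F(b\cap e)$. Hence $c\cdot\tilde B\delta=0$ for a replicon contrast. The first equation of (31) holds at every limit point and for every $\beta$, and it alone then gives $Y\sim N(0,c\cdot Gc)$.

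Now let $v,v'$ be nodes of level $R$ with the same parent, and let $\delta=1_v-1_{v'}$. For $a,b\in v$, the entry $(B\delta)_{ab}$ is $p_R$ times the mean conditional covariance of $\tanh^2y_v$ and $\log\cosh y_v$, given $y_{v^-}$. It is positive, because both functions increase with $|y_v|$. So $(\tilde B\delta)_{ef}\ne0$ for some pair.

Let $c$ be $1$ on this pair and $-1$ on its image under the exchange of $v$ and $v'$. The node functions that are odd under the exchange are the multiples of $\delta$. Thus $\tilde B^Tc$ and $V^{-1}\tilde B^Tc$ are nonzero multiples of $\delta$. Since $\delta\cdot\delta=2p_R$, we get $c\cdot(G-G^*)c\ne0$. This completes the proof of the theorem.

We add one consequence. When the $\mathcal V_j$ vanish, so do the $u_j$. Applied to the energies, (29) then shows that the second derivatives of $N^{-1}E\log Z$ converge in $L^1_{\rm loc}(\mathcal B_R)$ to those of the Parisi formula. By (28) these include the variation of the $p_j$, as proposed in [11].

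## Appendix

We prove (21). Write $\sigma=(\tau,\varepsilon)$, where $\varepsilon$ is the last spin, and
$$H=H^-(\tau)+\varepsilon\,y(\tau)+H''.$$
The three terms are independent. The field $y$ has covariance $\xi'(Q)+O(1/N)$, and $H''$ has covariance $O(1/N)$. By Gaussian interpolation, removing $H''$ changes the average of a function $F$ not involving it by $O(N^{-1})E\langle|F|\rangle$. A superscript $-$ means that the last site is omitted. The estimates of Sec. 4 apply to $H^-$.

*A hierarchical cavity field.* For each realization of $H^-$ choose nested partitions of the $\tau$'s, of levels $1,\dots,R$. Choose them to minimize the Gibbs probability of a **mismatch**, that is, of two replicas whose last common cluster is not at the level of their label.

Mismatches are rare. To see this, draw $n'$ auxiliary replicas. At level $j$ mark $\tau$ by the first of them that has label at least $j$ with $\tau$, or by $\tau$ itself if there is none. The marks of levels up to $j$ define the clusters of level $j$. A mismatch for $\tau,\tau'$ requires either a nonultrametric triangle with an auxiliary replica, or that $\tau'$ is the only one of $n'+1$ replicas with label at least $j$ with $\tau$. The probability is $O(n'e^{-c_0N}+1/n')$, and we take $n'\approx e^{c_0N/2}$.

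Attach an independent $N(0,\Delta\lambda_j)$ variable to each cluster of level $j\ge0$, the cluster of level $0$ being the whole space. Let $y^*(\tau)$ be their sum over the clusters containing $\tau$. Let $\nu^t$ be $\nu$ for the Hamiltonian
$$H^-+\varepsilon\big(\sqrt t\,y+\sqrt{1-t}\,y^*\big).$$
On nonnegative functions of $H^-$ and the $\tau$'s, all these averages are comparable within constant factors. This follows from $\cosh\ge1$ and Jensen's inequality. The upper bounds allow polynomial factors in the cavity fields.

Identity (18) holds for $\nu^0$, with $\eta_j^-$ in place of $\eta_j$ and an additional error $O(N^{-1}\|1_TF\|_1)$, and the partitions need not be differentiated. Indeed, perform a Cameron-Martin shift of size $e^{-\sqrt N}$ in place of the integration by parts. The shifted joint law of disorder and replicas has a density bounded in $L^2$. So mismatches are rare for both the old and the new partitions. Interpolating between the two hierarchical fields shows that exchanging the partitions costs an exponentially small error. Dividing by $e^{-\sqrt N}$ gives the integration by parts with the partitions held fixed.

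*A characterization of the law (6).* Let $\mathcal L_T$, $T\supseteq T_0$, be linear functionals of functions $F(z,\varepsilon)$ that are smooth in $z$, with derivatives of polynomial growth. Suppose that the following hold up to errors $O(\epsilon)$:

(i) a spin $\varepsilon_a$ may be averaged out, with mean $\tanh y_{a|R}$;

(ii) $\mathcal L_{T\cup e}(F)=\mathcal L_T(F)$ when $F$ involves $T$ only;

(iii) equation (7) holds with $\mathcal L$ in place of $\mathsf E$.

Then
$$\mathcal L_T(F)=\mathsf E[F]\,\mathcal L_T(1)+O(\epsilon).\tag{A.1}$$
We show, by descending induction on the level $j$ of a node $w$, that the variables of the subtree of $w$ may be integrated out under (6). For a single replica this is (i).

In general, first integrate out the children of $w$. Let $\mathsf E_w$ integrate over $z_w$, and solve the ordinary differential equation
$$(z_w-\Delta\lambda_j\,p_jm_w)\Psi-\Delta\lambda_j\,\partial_w\Psi=F-\mathsf E_wF .$$
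The conditional density of $z_w$ is a Gaussian times $e^{p_j\Phi_j}$, and $\Phi_j$ has bounded derivatives. So there is a solution $\Psi$ in the same class as $F$.

Apply (iii) to $\Psi$. By the induction hypothesis each $\varepsilon_e$ with $e\in w$ may be replaced by $m_w$. By (ii) the sum over $e\in w$ then gives the factor $p_j$. Thus $\mathcal L_T(F-\mathsf E_wF)=O(\epsilon)$. At the root we obtain (A.1).

*The first correction.* Let $\Theta$ be one of $X^-_{ef}\phi^-$, $\psi'(Y^-)$ and $\mathcal D_w\phi^-$. The functionals $F\mapsto\nu^0(F\Theta)$ satisfy (i) by construction and (iii) by integration by parts. They satisfy (ii) up to $O(\rho)$, by (18). Hence
$$\nu^0(F\Theta)=\mathsf E[F]\,\nu^0(\Theta)+O(\rho).\tag{A.2}$$
Moreover $\nu^0(\Theta)$ is within $O(\rho)$ of the corresponding average in the full system, by (A.4) below.

Let $\Pi_d$ be the middle term of (22), and consider
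$$\mathcal L_T(F)=\sqrt N\,\nu_T^0\big((F-\mathsf EF)\phi^-\big)-\operatorname{Cov}(F,\Pi_d).$$
Property (i) is clear. Property (ii) holds up to $O(\rho)$ by (18), since (A.2) gives $\nu^0((F-\mathsf EF)\mathcal D_w\phi^-)=O(\rho)$.

For (iii), put $\bar F(u)=\mathsf E[Fm_u]$ if $u$ is $w$ or a descendant of $w$, and $\bar F(u)=0$ otherwise. We compute the left side of (7) minus its right side, for each of the three parts of $\mathcal L$.

- For $\sqrt N\nu^0(F\phi^-)$ it vanishes.
- For $-\sqrt N\,\mathsf E[F]\nu^0(\phi^-)$ it is, by (7) and (19), $\Delta\lambda_j\sum_ud_u[\bar F(u)-\bar F(u^-)]+O(\rho)$.
- For $-\operatorname{Cov}(F,\Pi_d)$ it is $-\Delta\lambda_j\mathsf E[F\partial_w\Pi_d]$.

Now $\mathsf E[F\partial_wS_i(e)]=\bar F(e|i)-\bar F(e|i-1)$, and this vanishes unless $e|i$ is a node of $T$. So the last two contributions cancel. Since $\mathcal L_T(1)=0$, (A.1) yields
$$\sqrt N\,\nu^0\big((F-\mathsf EF)\phi^-\big)=\operatorname{Cov}(F,\Pi_d)+O(\rho).\tag{A.3}$$

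*Restoring the cavity field.* For $F$ depending on $H^-$ and the spins,
$$\frac d{dt}\nu^t(F)=\sum_{(ef)}\nu^t\Big(F\,\varepsilon_e\varepsilon_f\big[N^{-1/2}\xi''(q_{ef})X^-_{ef}+O\big(N^{-1}(1+X_{ef}^2)\big)\big]\Big).\tag{A.4}$$
The terms $e=f$ are constant and sum to zero.

By symmetry among the sites, $\nu(Y_O\phi)=\sqrt N\nu\big((\gamma(\varepsilon)-\mathsf E\gamma)\phi\big)$. We expand $\phi$ around $Y^-$.

The zeroth order is $\sqrt N\nu^1((\gamma-\mathsf E\gamma)\phi^-)+O(\rho)$. Its value at $t=0$ is given by (A.3). In its derivative (A.4), a second use of (A.4) replaces $\nu^t$ by $\nu^0$ at the cost $O(\rho)$. Then (A.2) turns the derivative into the covariance of $\gamma$ with the first term of (22).

The first order is $\nu\big((\gamma-\mathsf E\gamma)\psi'(Y^-)\sqrt N(Y-Y^-)\big)$. For a multi-overlap, $\sqrt N(Y-Y^-)=Y^\sharp$. For an energy it equals $\sum_l\varepsilon_{b_l}y_l$, up to $O(N^{-1/2})$ in every $L^k$. Here $y_l$ collects the couplings that have the index $N$ in position $l$ only. Its covariance with $y(\tau^f)$ is $\beta_s\prod_{l'\ne l}Q^-_{b_{l'}f}$, so integration by parts again produces $Y^\sharp$. By (A.4) and (A.2), the first order is $\nu(\psi')\operatorname{Cov}(\gamma,Y^\sharp)+O(\rho)$.

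The Taylor remainder is $O(\rho)$. Together these contributions give (21).
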